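# Reaching a Regression Fixed Point Cluster: Worst Case and a Strongly Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression Fixed Point Cluster (FPC) is a set of observations that coincides with the set of non-outliers for its own least squares fit. Hennig (2002) proved, for a tuning constant $c>1$ and under a rank condition on the design, that alternating between fitting and outlier identification reaches an FPC in finitely many steps. This paper makes that theorem quantitative. For $n$ observations and a fixed number $p\ge2$ of regressors, the worst case number of steps lies between constant multiples of $n^{p-1}$ and $n^{p+2}$. It is exponential in $n$ if $p$ may grow. After a simple guard is inserted, which leaves the fixed points unchanged, the algorithm needs at most $2n+24n^3\log n/(c-1)$ steps. This holds in every dimension, for all data and from every starting set of full rank with more than $p+1$ points. Bounds are also given for the unguarded algorithm on integer designs and for the guarded algorithm with multivariate responses.

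**Keywords:** Clusterwise linear regression; Outlier identification; Fixed point algorithm; Iteration complexity; Mahalanobis distance.

## 1. Introduction

A single cluster can be located by repeated outlier identification. A model is fitted to a candidate set, the set is replaced by all observations that agree with the fit, and this continues until nothing changes. Hennig (2002) develops this approach for the model

$$y=\mathbf x'\beta+u,\qquad \mathbf x\in\mathbb R^p\times\{1\},$$

where an observation agrees with the fit if its squared residual is at most $c$ times the estimated error variance. The iteration is the fixed point algorithm (FPA), and the sets at which it stops are the Fixed Point Clusters (FPCs).

Hennig's Theorem 3.1 states that the FPA stops after finitely many steps if $c>1$ and

**(R)** the regressor vectors of any $p+2$ observations span $\mathbb R^{p+1}$.

Its proof excludes the repetition of a subset, which bounds the number of steps by $2^n$. Later work treats consistency (Hennig 2003) and FPCs for the Mahalanobis distance (Hennig and Christlieb 2002, Hennig 2005). Johansen and Nielsen (2013) study the related iterated Huber-skip estimator asymptotically. Shen and Sanghavi (2019) analyze iterative trimming of a fixed proportion under assumptions on the data and the start. I know of no earlier polynomial bound on the work needed to reach an FPC in an arbitrary dataset. The function `fixreg` (Hennig 2026) by default abandons a run after $5n$ iterations.

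Two kinds of steps turn out to need attention. The first kind admits as many points as it expels, and its progress can be arbitrarily small. The second kind expels several points which jointly determine a coefficient. As an illustration take $p=1$, $c=6.635$, twenty observations at $(x,y)=(0,0)$ and two at $(1,\pm1)$. The whole dataset has variance estimate $0.1$, so the last two points are expelled together and the slope becomes undefined. Expelling only one of them leads to an FPC at once.

The main result, Theorem 3.1, is that these are the only obstacles. If such steps are replaced by the removal of one outlier, an FPC is reached in $O(n^3\log n)$ steps for fixed $c>1$. The bound depends neither on $p$ nor on the values of the data, and only the starting set needs to have full rank. Theorem 3.2 shows that some modification is unavoidable: for $p\ge2$ it places the worst case exponent of the original FPA between $p-1$ and $p+2$.

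Section 2 contains the definitions and Section 3 the results for a single response. Section 4 treats multivariate responses and Mahalanobis FPCs. All proofs are in the Appendix.

## 2. Clusters, Outliers and Moves

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be the data, with $\mathbf x_i\in\mathbb R^p\times\{1\}$ and $y_i\in\mathbb R$. For $S\subseteq\{1,\dots,n\}$ put $A(S)=\sum_{i\in S}\mathbf x_i\mathbf x_i'$. Call $S$ *admissible* if $|S|>p+1$ and $A(S)$ is nonsingular. For admissible $S$ let $\beta(S)$ be the least squares estimator computed from $S$, and let

$$r_i(S)=y_i-\mathbf x_i'\beta(S),\qquad M(S)=\sum_{i\in S}r_i(S)^2,\qquad m(S)=|S|-p-1,$$

$$F(S)=\{i:\ r_i(S)^2\le c\,M(S)/m(S)\}.$$

The points outside $F(S)$ are the *outliers* with respect to $S$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite, and $\|v\|_A^2=v'Av$. Logarithms are natural.

**Definition 2.1** (Hennig 2002) *An admissible set $S$ is an FPC if $F(S)=S$. The FPA is the iteration $S_{k+1}=F(S_k)$.*

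It is useful to allow steps that carry out only a part of the changes proposed by $F$.

**Definition 2.2** *A* **run** *is a sequence of admissible sets $S_0,S_1,\dots$ with $S_{k+1}\ne S_k$ and*

$$S_k\cap F(S_k)\subseteq S_{k+1}\subseteq S_k\cup F(S_k).$$

*Each passage from $S_k$ to $S_{k+1}$ is a* **move**. *A move with $|S_{k+1}|=|S_k|$ is an* **exchange**. *For $\lambda\ge1$, the run is* **$\lambda$-stable** *if $\lambda A(S_{k+1})\succeq A(S_k)$ for all its moves.*

Progress will be measured by

$$T(S)=M(S)/m(S)^c. \tag{1}$$

The idea of weighting the variance by a decreasing function of the cluster size is taken from Hennig's proof, which uses a product in place of the power. A criterion of the power form (1) is used for point set registration by Phillips, Liu and Tomasi (2006). An exchange made by the FPA is a concentration step in the sense of Rousseeuw and Van Driessen (2006). In these papers, monotonicity of the criterion serves to prove termination.

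## 3. The Number of Steps

### 3.1 A Guarded Fixed Point Algorithm

**Guarded fixed point algorithm (GFPA):** Take an admissible $S_0$ and $k=0$.

**Step 1** Fit $S_k$ by least squares and compute $V=F(S_k)$. Stop if $V=S_k$.

**Step 2** If $|V|\ne|S_k|$ and $nA(V)\succeq A(S_k)$, put $S_{k+1}=V$. Otherwise obtain $S_{k+1}$ by deleting from $S_k$ one point with the largest squared residual.

**Step 3** Increase $k$ by one and return to Step 1.

**Theorem 3.1** *Let $c>1$ and let the data be arbitrary.*

*(a) Every run is finite. In a $\lambda$-stable run, the number of moves that are not exchanges is at most*

$$2n+\frac{4n^3\log(5\lambda n^{c+1})}{c(c-1)}.$$

*(b) From every admissible $S_0$, the GFPA visits only admissible sets and stops at an FPC $S$ with $T(S)\le T(S_0)$. Its number of moves is at most*

$$2n+\frac{24\,n^3\log n}{c-1}.$$

A move costs $O(n(p+1)^2)$ arithmetic operations and comparisons. For rational data and fixed rational $c$, everything is computed afresh from the data by Gaussian elimination, so all numbers have polynomial length. The GFPA is therefore strongly polynomial.

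The proof rests on two facts. A change of size lowers $\log T$ by at least a multiple of $n^{-2}$. Furthermore, although the range of $\log T$ cannot be bounded in terms of $n$, its finite values along a stable run are confined to $n$ short intervals, which are determined by the residuals at the *end* of the run. Arguments about orders of magnitude and the gaps between them are familiar from other strongly polynomial algorithms, see Radzik (1992) and Diakonikolas, Tzamos and Kane (2022).

The GFPA and the FPA have the same fixed points, but they may reach different ones from the same start. Since the start is arbitrary in Theorem 3.1, the guard can be switched on only after $5n$ ordinary moves, or when the next set would be singular. All FPA runs that finish earlier are then left as they are.

### 3.2 The Worst Case without the Guard

Let $N(n,p,c)$ be the largest number of moves of the FPA, over all datasets satisfying (R) and all admissible starts.

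**Theorem 3.2** *For every $c>1$ there is a constant $C=C(c)$ such that, for $p\ge2$ and $n\ge Cp$,*

$$\left\lfloor\frac{n}{Cp}\right\rfloor^{p-1}\le N(n,p,c)\le\left(\frac{2en}{p+2}\right)^{p+2}.$$

*The upper bound holds for all $p\ge0$ and $n\ge p+2$. The lower bound is attained or exceeded on a nonempty open set of datasets, from a start with $p+2$ points.*

The choice $p=\lfloor n/(2C)\rfloor$ gives $2^{\Omega(n)}$ moves. Starts with $p+2$ points are the ones recommended by Hennig (2002).

The upper bound counts cells of an arrangement, as Inaba, Katoh and Imai (1994) do for $k$-means. The lower bound resets a slow configuration repeatedly, an idea used by Arthur and Vassilvitskii (2006, 2009) and Vattani (2011). The configuration is a symmetric threshold network, for which long transients go back to Goles and Olivos (1981). The additional difficulty here is that each exchange lowers the variance estimate and thus moves the cutoff. One regressor is spent on cancelling this effect.

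### 3.3 Integer Designs

For many designed experiments the original FPA is fast, whatever the responses are. Such designs usually violate (R), so the FPA may also end at a set that it cannot fit.

**Theorem 3.3** *Let $c>1$, $\mathbf x_i\in\mathbb Z^p\times\{1\}$ and $\|\mathbf x_i\|\le K$ for all $i$. Let $\Lambda\ge1$ satisfy $\mathbf x_i'A(S)^{-1}\mathbf x_i\le\Lambda$ for all $i$ and all admissible $S$. For arbitrary real responses and every admissible start, the FPA reaches an FPC or a set with singular $A(S)$ within*

$$C'n^2(\Lambda+nK^2)\log(n\Lambda)$$

*steps, where $C'$ depends only on $c$. The bound is $O(n^3\log n)$ if $p$ and $K$ are fixed. It is also $O(n^3\log n)$ for one-way and additive two-way layouts, uniformly in the numbers of levels.*

## 4. Multivariate Responses

Now let $y_i\in\mathbb R^d$, let $r_i(S)\in\mathbb R^d$ be the least squares residuals, and put $M(S)=\sum_{i\in S}r_i(S)r_i(S)'$. Use either $m(S)=|S|-p-1$ or $m(S)=|S|$ throughout. Call $S$ *regular* if $A(S)$ and $M(S)$ are nonsingular. For regular $S$ define

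$$F(S)=\{i:\ m(S)\,r_i(S)'M(S)^{-1}r_i(S)\le c\}.$$

The GFPA carries over, with $r_i'M^{-1}r_i$ in place of the squared residual.

**Theorem 4.1** *Let $c>d$. For arbitrary data and every regular start, the GFPA reaches a regular set with $F(S)=S$, or a set with nonsingular $A(S)$ and singular $M(S)$, within*

$$n+\frac{12\,n^5\log n}{c/d-1}$$

*steps.*

In the second case the points of $S$ satisfy an exact relation $a'y=\mathbf x'b$ with $a\ne0$. For $p=0$ the fixed points are Mahalanobis FPCs (Hennig and Christlieb 2002), and the theorem covers both the maximum likelihood and the unbiased covariance estimator. The matrix test in Step 2 is then always passed, so only exchanges are intercepted.

## 5. Conclusion

For $c>1$, finite convergence of the FPA cannot be strengthened to a bound polynomial in $n$ and $p$, even under (R). With the guard of Section 3.1, an FPC is reached in strongly polynomial time from every admissible start, and (R) is no longer needed.

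The exact exponent of the unguarded algorithm between $p-1$ and $p+2$ remains open, and I do not claim that the polynomial bounds are sharp. All results concern a single run. The number of random starts needed to find a particular cluster is a separate question.

## Appendix

Some abbreviations are used throughout. The values of $A,\beta,M,m,T,r_i$ at $S_k$ are written $A_k,\beta_k,M_k,m_k,T_k,r_{ik}$. Further, $\delta_k=(m_{k+1}-m_k)/m_k$, and for a single response $t_k=(cM_k/m_k)^{1/2}$.

### Proof of Theorem 3.1

Part 1 removes degenerate cases, and Part 2 bounds the progress of a move. Part 3 is the central argument and locates the values $T_k$. Part 4 applies the result to the GFPA.

**Part 1:** Each outlier in $S_k$ contributes more than $cM_k/m_k$ to $M_k$. Hence

$$|S_k\setminus F(S_k)|<m_k/c. \tag{2}$$

If $c\ge n$, no point is ever removed and there are fewer than $n$ moves. So for the counting assume $c<n$.

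If $M_k=0$, then $F(S_k)$ consists of all points on the fitted hyperplane. Every further move adds such points and removes none. Thus $M$ remains zero and fewer than $n$ moves follow. We may therefore assume $M_0>0$.

**Part 2:** Consider a move with $M_k>0$ and put $R_k=\sum_{i\in S_{k+1}}r_{ik}^2$. Added points have $r_{ik}^2\le t_k^2$, removed points have $r_{ik}^2>t_k^2$, and $(m_{k+1}-m_k)t_k^2=c\delta_kM_k$. Together with the normal equations for $S_{k+1}$ this gives

$$M_{k+1}+\|\beta_{k+1}-\beta_k\|^2_{A_{k+1}}=R_k=(1+c\delta_k)M_k-\sum_{i\in S_k\triangle S_{k+1}}|r_{ik}^2-t_k^2|. \tag{3}$$

By (2), $\delta_k>-1/c$. On $(-1/c,\infty)$ let $\varphi(\delta)=c\log(1+\delta)-\log(1+c\delta)$. Then $\varphi(0)=0$ and

$$\varphi'(\delta)=\frac{c(c-1)\delta}{(1+\delta)(1+c\delta)},$$

so $\varphi\ge0$. From (3), for every $c>1$,

$$T_{k+1}\le R_k/m_{k+1}^c\le e^{-\varphi(\delta_k)}T_k. \tag{4}$$

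An exchange removes a point, so the sum in (3) is positive and $T_{k+1}<T_k$.

Any other move has $\delta_k\le-1/n$ or $\delta_k\ge1/(n-1)$. Integration of $\varphi'$ gives $\varphi(\delta_k)\ge c(c-1)/(2n^2)$ in the first case and $\varphi(\delta_k)\ge c(c-1)/(2n(n-1+c))$ in the second. As $c<n$,

$$\delta_k\ne0\ \Longrightarrow\ \varphi(\delta_k)\ge\kappa:=\frac{c(c-1)}{4n^2}. \tag{5}$$

With Part 1 it follows that no set occurs twice in a run, so the run is finite.

**Part 3:** Let the run be $\lambda$-stable. Let $N$ be the last index with $M_N>0$, and put $e_i=r_{iN}$. The claim is that for every $j\le N$ there is an $i$ with

$$T_j/n\le e_i^2\le5\lambda n^cT_j. \tag{6}$$

Fix $j$ and put $B=n^cT_j$. By (4), $M_k\le B$ for $j\le k\le N$ and $R_k\le B$ for $j\le k<N$. Let $E_k=\sum_{i\in S_k}e_i^2$. For $j\le k<N$, the normal equations and stability give

$$
\begin{aligned}
E_k&=M_k+\|\beta_k-\beta_N\|^2_{A_k}\\
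&\le B+\lambda\sum_{i\in S_{k+1}}(e_i-r_{ik})^2\\
&\le B+2\lambda(E_{k+1}+B).
\end{aligned}\tag{7}
$$

Suppose that (6) fails for all $i$. Call $i$ *small* if $e_i^2<T_j/n$. Every other point then has $e_i^2>5\lambda B$.

Since $E_N=M_N\le B$, all points of $S_N$ are small. If $k\ge j$ and all points of $S_{k+1}$ are small, then $E_{k+1}<T_j\le B$. By (7), $E_k\le5\lambda B$, so all points of $S_k$ are small. Backward induction yields $E_j<T_j$. This contradicts $E_j\ge M_j\ge T_j$, and (6) is proved.

Consequently $\log T_0,\dots,\log T_N$ lie in a union of at most $n$ intervals, each of length

$$\ell=\log(5\lambda n^{c+1}). \tag{8}$$

Consider the indices $j\le N$ at which a move other than an exchange begins. By (4) and (5), their values $\log T_j$ differ pairwise by at least $\kappa$. So there are at most $n(1+\ell/\kappa)$ such indices. Adding the fewer than $n$ moves that begin with $M=0$ proves (a).

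**Part 4:** Let $S_k$ be admissible and $V=F(S_k)\ne S_k$. By (2), $|S_k\cap V|>p+1$. If $V$ passes the test of Step 2, it is therefore admissible.

A proper superset of $S_k$ always passes the test. So if the test fails, $S_k$ contains an outlier, and the deleted point $i$ is one. Let $h=\mathbf x_i'A_k^{-1}\mathbf x_i$. The residual vector of $S_k$ is orthogonal to the columns of its design matrix. Hence $h+r_{ik}^2/M_k$ is a diagonal entry of an orthogonal projection, and

$$1-h\ge r_{ik}^2/M_k>c/m_k>1/n.$$

Because $\mathbf x_i\mathbf x_i'\preceq hA_k$, we obtain $A_{k+1}\succeq(1-h)A_k\succeq A_k/n$. Again $S_{k+1}$ is admissible.

The GFPA thus generates an $n$-stable run without exchanges, and it stops only at an FPC. Now (b) follows from (a), (4) and $\log(5n^{c+2})\le6c\log n$ for $n\ge2$. ∎

### Proof of Theorem 3.2

Part 1 gives the upper bound. Part 2 builds an abstract counter, Part 3 turns it into a dataset, and Part 4 shows that the FPA follows the counter.

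**Part 1:** By (R) and (2), the FPA generates a run, so the sets $S_1,S_2,\dots$ are distinct. Each has the form $\{i:|y_i-\mathbf x_i'\beta|\le t\}$ with $t\ge0$. A slight increase of $t$ preserves this set and moves $(\beta,t)$ off the $2n$ hyperplanes $y_i-\mathbf x_i'\beta=\pm t$ in $\mathbb R^{p+2}$. The set is determined by the cell of this arrangement that contains $(\beta,t)$.

An arrangement of $2n$ hyperplanes in $\mathbb R^{p+2}$ has at most $\sum_{j\le p+2}\binom{2n}{j}$ cells (Buck 1943). This sum is at most $(2en/(p+2))^{p+2}$.

**Part 2:** Consider a finite family of *switches* $(v_i,\tau_i)\in\mathbb R^D\times\mathbb R$, $i\in I$. A vector $\theta$ *selects* $J\subseteq I$ if $v_i'\theta>\tau_i$ for $i\in J$ and $v_i'\theta<\tau_i$ for $i\notin J$.

The family is a *counter of length $L$* if there are distinct sets $J_0=\emptyset,J_1,\dots,J_L$ whose sums $\theta_k=\sum_{i\in J_k}v_i$ satisfy the following conditions.

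- **(C1)** $\theta_k$ selects $J_{k+1}$ for $k<L$, and $\theta_L$ selects $J_L$.
- **(C2)** Some vector $\rho$ selects $\emptyset$.
- **(C3)** There are $b$ and $\tau_*$ with $b'\theta_L>\tau_*$ and $b'\theta_k<\tau_*$ for $k<L$.
- **(C4)** There are numbers $\zeta_i$ with $\|\theta_k\|^2=\sum_{i\in J_k}\zeta_i$ for all $k$.

The empty family is a counter with $D=L=0$ (take $\tau_*=-1$). Fix an integer $q\ge1$. We show that one more dimension and $3q-2$ more switches turn a counter of length $L$ into one of length $qL+3q-2$.

Selection is an open condition. After multiplying $(b,\tau_*)$ by a small positive number, we may therefore assume that $\theta_L+b$ selects $J_L$.

Extend each old $v_i$ by a zero coordinate. With a large $a>0$, give the new switch $j=1,\dots,3q-2$ the vector $(w_j,a)$ and the following threshold:

| $j \bmod 3$ | $w_j$ | threshold |
|---|---|---|
| 1 | $b$ | $a^2(j-1)+\tau_*$ |
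| 2 | $\rho-\theta_L-b$ | $a^2(j-3/2)$ |
| 0 | $\theta_L-\rho$ | $a^2(j-3/2)$ |

Let $[k,h]$ be the set consisting of $J_k$ and the first $h$ new switches. The new sequence is formed by the blocks

$$[0,h],\ [1,h],\ \dots,\ [L,h],\ [L,h+1],\ [L,h+2]\qquad(h=0,3,\dots,3q-3),$$

with the very last entry omitted. It has $q(L+3)-1$ distinct members, which gives the stated length.

A member $[k,h]$ has the sum $(u,ah)$, where $u=\theta_k$, $u=\theta_L+b$ or $u=\rho$ for $h\equiv0,1,2\pmod3$, respectively. These finitely many vectors $u$ do not depend on $a$.

*Condition (C1).* Among the old switches, the three cases select $J_{\min(k+1,L)}$, $J_L$ and $J_0$. For the new switch $j$, the inner product minus the threshold equals

$$
\begin{cases}
a^2(h-j+3/2)+w_j'u,& j\not\equiv1,\\
a^2(h-j+1)+b'u-\tau_*,& j\equiv1.
\end{cases}\tag{9}
$$

For large $a$ this is positive if $j\le h$ and negative if $j\ge h+2$. If $j=h+1\not\equiv1$, it is positive. If $j=h+1\equiv1$, it equals $b'\theta_k-\tau_*$, which is negative for $k<L$ and positive for $k=L$. Hence each member selects its successor, and the last member $[L,3q-2]$ selects itself.

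*Condition (C2).* By (9) with $h=-1$, the vector $(\rho,-a)$ selects $\emptyset$ for large $a$.

*Condition (C3).* The new coordinate takes its maximum only at the last member.

*Condition (C4).* Members with $h\not\equiv0$ have $k=L$. Therefore $\|(u,ah)\|^2-\|\theta_k\|^2$ is a function $g(h)$ of $h$ alone, and $g(0)=0$. Keep the old $\zeta_i$ and give the new switch $j$ the number $g(j)-g(j-1)$.

By induction, for each $D\ge1$ there is a counter in $\mathbb R^D$ with $D(3q-2)$ switches and length $L\ge q^D$.

**Part 3:** Take this counter with $D=p-1$, and put $Q=|I|+1$. Then $D<Q\le3pq$. Write observations as $(u,z;y)$, with regressors $u\in\mathbb R^D$ and $z\in\mathbb R$ besides the intercept.

For an even integer $G$ define $s>0$ by

$$s^2=\frac{Q+D+GQ}{cGQ}-\frac1G-\frac1{G^2}. \tag{10}$$

As $G\to\infty$, the right side tends to $1/c<1$, uniformly in $D<Q$. Fix $G$, depending only on $c$, so that it is positive and $s+1/G<1$.

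Let $f_1,\dots,f_D$ be the unit vectors. The *base points* are

- the $p+2$ points $(f_l,0;0)$, $l=1,\dots,D$, $(0,1;0)$ and $(0,0;\pm(2c)^{-1/2})$, which form $S_0$;
- the $D$ points $(-f_l,0;0)$;
- $GQ/2$ copies of each of the two points $(0,0;-1/G\pm s)$.

All base points have $|y|<1$.

Let $v_0=\sum_{i\in I}v_i$ and choose $\tau_0<\min_kv_0'\theta_k$, so that $\tau_0<0$. With a small $\varepsilon>0$ and numbers $\omega_0,\omega_i$ chosen below, the *probes* are

$$P_0=(\varepsilon v_0,\varepsilon^2\omega_0;\,1+\varepsilon^2\tau_0),$$

$$P_i^+=(\varepsilon v_i,\varepsilon^2\omega_i;\,1+\varepsilon^2\tau_i),\qquad P_i^-=(-\varepsilon v_i,0;\,1-\varepsilon^2\tau_i),\qquad i\in I.$$

So far there are at most $(G+4)Q\le Cpq$ points, where $C=3(G+4)$. Take $q=\lfloor n/(Cp)\rfloor$ and fill the dataset up to size $n$ with copies of $(0,0;2)$.

For $J\subseteq I$ let $S(J)$ consist of the base points, $P_0$, the $P_i^+$ with $i\in J$, and the $P_i^-$ with $i\notin J$. Its size $n_0=Q+2D+3+GQ$ does not depend on $J$, and neither does $m=n_0-D-2$. Define

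$$H=\tau_0+\sum_{i\in J}\tau_i-\sum_{i\in I\setminus J}\tau_i,\qquad Z=\sum_{i\in J}\zeta_i,\qquad\Omega=\omega_0+\sum_{i\in J}\omega_i.$$

Both $H$ and $Z$ are affine in the indicator vector of $J$. Hence the $\omega$'s can be chosen, independently of $\varepsilon$, so that for all $J$

$$\Omega=H-2Z+\frac{c(n_0-1)}m(H-Z). \tag{11}$$

**Part 4:** Let $\varepsilon\to0$ with everything else fixed. Consider $S(J_k)$ and write $\theta=\theta_k$, so that $Z=\|\theta\|^2$ by (C4). Summation over $S(J_k)$, with (10) for the last sum, gives

$$\sum u=2\varepsilon\theta,\qquad\sum uy=2\varepsilon\theta+O(\varepsilon^3),\qquad\sum zy=\varepsilon^2\Omega+O(\varepsilon^4),$$

$$\sum y=\varepsilon^2H,\qquad\sum y^2=\frac mc+2\varepsilon^2H+O(\varepsilon^4).$$

Also $\sum uu'=2\mathbf I+O(\varepsilon^2)$ and $\sum uz=O(\varepsilon^3)$, while $\sum z$ and $\sum z^2$ are $1+O(\varepsilon^2)$.

Thus $A(S(J_k))$ has a nonsingular limit, and the fitted coefficients $\gamma,\alpha,\mu$ of $u,z,1$ are $O(\varepsilon)$. The normal equations read

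$$
\begin{aligned}
2\gamma+2\varepsilon\mu\theta&=2\varepsilon\theta+O(\varepsilon^3),\\
\alpha+\mu&=\varepsilon^2\Omega+O(\varepsilon^3),\\
2\varepsilon\theta'\gamma+\alpha+n_0\mu&=\varepsilon^2H+O(\varepsilon^3).
\end{aligned}
$$

They imply

$$\gamma=\varepsilon\theta+O(\varepsilon^2),\qquad\alpha=O(\varepsilon^2),\qquad\mu=\varepsilon^2\,\frac{H-2Z-\Omega}{n_0-1}+O(\varepsilon^3).$$

The residual sum of squares is

$$M=\sum y^2-\gamma'\sum uy-\alpha\sum zy-\mu\sum y=\frac mc+2\varepsilon^2(H-Z)+O(\varepsilon^3).$$

So the cutoff is $t=1+\varepsilon^2c(H-Z)/m+O(\varepsilon^3)$. By (11) the second order terms of $\mu$ and $t$ cancel:

$$\mu+t=1+O(\varepsilon^3).$$

For small $\varepsilon$, the base points are non-outliers and the points with $y=2$ are outliers. The probes have positive residuals. The residual minus $t$ equals

$$\pm\varepsilon^2(\tau_i-v_i'\theta_k)+O(\varepsilon^3)$$

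for $P_i^\pm$, and $\varepsilon^2(\tau_0-v_0'\theta_k)+O(\varepsilon^3)<0$ for $P_0$. By (C1), for small $\varepsilon$ and all $k\le L$,

$$F(S(J_k))=S(J_{\min(k+1,L)}).$$

The start $S_0$ is admissible, with $\beta_0=0$, $M_0=1/c$, $m_0=1$ and hence $t_0=1$. Since $\theta_0=0$ selects $J_1$, we get $F(S_0)=S(J_1)$. The FPA therefore visits $S_0,S(J_1),\dots,S(J_L)$ and makes $L\ge q^{p-1}$ moves.

All these sets are admissible, and no absolute residual ever equals the cutoff. By continuity, the same run occurs for all datasets in a neighborhood. Datasets satisfying (R) are open and dense, which completes the proof. ∎

### Proof of Theorem 3.3

Part 1 shows that two successive exchanges cannot both make little progress. Part 2 counts the steps, and Part 3 bounds $\Lambda$.

By (2), the FPA generates a run until it stops or meets a singular $A(S)$. As before, assume $c<n$ and $M_0>0$, and let $N$ be the last index of this run with $M_N>0$.

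**Part 1:** Put $\eta=1/(\Lambda+4nK^2)$. Let $S_{k-1}\to S_k\to S_{k+1}$ be two exchanges with $k+1\le N$, and write $t=t_k\le t_{k-1}$. The claim is

$$M_{k-1}-M_{k+1}\ge\eta t^2. \tag{12}$$

Suppose not, and let $\Delta=\beta_k-\beta_{k-1}$. By (3), each of

$$\|\Delta\|^2_{A_k},\qquad\|\beta_{k+1}-\beta_k\|^2_{A_{k+1}},\qquad\sum_{i\in S_k\triangle S_{k+1}}|r_{ik}^2-t^2|$$

is smaller than $\eta t^2$. In particular, for all $i$,

$$|r_{i,k-1}-r_{ik}|=|\mathbf x_i'\Delta|\le\sqrt\Lambda\,\|\Delta\|_{A_k}<t. \tag{13}$$

Let $I^+=S_{k+1}\setminus S_k$, $I^-=S_k\setminus S_{k+1}$ and $s_i=\operatorname{sign}r_{ik}$. Recall that $S_k=F(S_{k-1})$.

For $i\in I^+$ we have $|r_{i,k-1}|>t_{k-1}\ge t\ge|r_{ik}|$. By (13), both residuals have the same nonzero sign, so $s_i\mathbf x_i'\Delta>t_{k-1}-t$.

For $i\in I^-$ we have $|r_{i,k-1}|\le t_{k-1}$ and $|r_{ik}|>t$, so $s_i\mathbf x_i'\Delta<t_{k-1}-t$.

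Since $|I^+|=|I^-|\ge1$, the integer vector

$$g=\sum_{i\in I^+}s_i\mathbf x_i-\sum_{i\in I^-}s_i\mathbf x_i$$

satisfies $g'\Delta>0$. Hence $\|g\|\ge1$. The normal equations for $S_k$ and $S_{k+1}$ give

$$A_{k+1}(\beta_{k+1}-\beta_k)=\sum_{i\in I^+}r_{ik}\mathbf x_i-\sum_{i\in I^-}r_{ik}\mathbf x_i.$$

The distance of this vector from $tg$ is at most $K\sum_{i\in I^+\cup I^-}|r_{ik}^2-t^2|/t<K\eta t\le t/2$, so its norm is at least $t/2$. All eigenvalues of $A_{k+1}$ are at most $nK^2$. Therefore

$$\|\beta_{k+1}-\beta_k\|^2_{A_{k+1}}\ge\frac{t^2}{4nK^2}>\eta t^2,$$

a contradiction. This proves (12).

**Part 2:** By (12), two successive exchanges lower $\log T$ by at least $\log(1+\eta/n)\ge\eta/(2n)$. With (5), any two successive moves up to index $N$ lower it by at least $\kappa_1=\min\{\kappa,\eta/(2n)\}$.

From $\mathbf x_i\mathbf x_i'\preceq\Lambda A_{k+1}$ it follows that the run is $n\Lambda$-stable. So (8) applies with $\ell=\log(5\Lambda n^{c+2})$, and there are at most $n(1+\ell/\kappa_1)$ even indices in $\{0,\dots,N\}$. At most $n+1$ steps follow index $N$. Since $1/\kappa_1\le1/\kappa+2n(\Lambda+4nK^2)$, the stated bound follows.

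**Part 3:** If $\mathbf x_i=\sum_{j\in S}a_j\mathbf x_j$, then $\mathbf x_i'A(S)^{-1}\mathbf x_i\le\sum a_j^2$.

Express $\mathbf x_i$ by $p+1$ independent regressor vectors from $S$. Their determinant is a nonzero integer, so Cramer's rule and Hadamard's inequality give $|a_j|\le K^{p+1}$. Thus $\Lambda=(p+1)K^{2p+2}$ is always possible.

An additive two-way layout in dummy coding has $K^2\le3$. Regard its $p+2$ levels as vertices of a bipartite graph, and the observations in $S$ as edges. If $A(S)$ is nonsingular, this graph is connected. Each $\mathbf x_i$ is then the alternating sum of the regressor vectors along a path from its row to its column. The path has at most $p+1$ edges, so $\Lambda=p+1<n$ is possible. A one-way layout is the case of a single column. ∎

### Proof of Theorem 4.1

Part 1 transfers the progress bound. Parts 2 and 3 replace (6) by a comparison of each set with the union of all later sets.

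**Part 1:** Put $\bar c=c/d>1$. For regular $S_k$ we have $\sum_{i\in S_k}r_{ik}'M_k^{-1}r_{ik}=d$, so (2) holds with $\bar c$ in place of $c$. As before we may assume $\bar c<n$.

For $i\in S_k$, the number $\mathbf x_i'A_k^{-1}\mathbf x_i+r_{ik}'M_k^{-1}r_{ik}$ is a diagonal entry of an orthogonal projection. Part 4 of the proof of Theorem 3.1 therefore carries over. Every step from a regular set changes the size, removes only outliers, adds only non-outliers, and satisfies $nA_{k+1}\succeq A_k$.

The matrix $R_k=\sum_{i\in S_{k+1}}r_{ik}r_{ik}'$ satisfies $M_{k+1}\preceq R_k$ and $\operatorname{tr}(M_k^{-1}R_k)\le d(1+\bar c\delta_k)$. The inequality of arithmetic and geometric means gives

$$(\det M_{k+1}/\det M_k)^{1/d}\le1+\bar c\delta_k.$$

Redefine $T_k=(\det M_k)^{1/d}/m_k^{\bar c}$. By (5), applied with $\bar c$,

$$T_{k+1}\le e^{-\bar\kappa}T_k,\qquad\bar\kappa=\frac{\bar c(\bar c-1)}{4n^2}. \tag{14}$$

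Hence the iteration ends in one of the two stated ways. Let $S_0,\dots,S_N$ be its regular sets. The number of steps is at most $N+1$.

**Part 2:** For $k\le l\le N$ let $U_{kl}=S_k\cup\dots\cup S_l$, and put $\Gamma=(n+1)^n$. Then

$$A(U_{kl})\preceq\Gamma A_l. \tag{15}$$

To see this, start from $S_l$ and add the missing points of $S_{l-1},S_{l-2},\dots,S_k$ in this order, one at a time. When $i\in S_j$ is added, the current set $U$ contains $S_{j+1}$. So $\mathbf x_i\mathbf x_i'\preceq A_j\preceq nA_{j+1}\preceq nA(U)$. Each of the at most $n$ additions multiplies the bound by at most $n+1$.

**Part 3:** Let $l<N$ and $U=U_{kl}$. Let $\Delta$ be the difference between the coefficient matrices fitted to $S_l$ and to $U$. The normal equations for $S_l$ give

$$M_l+\Delta'A_l\Delta=\sum_{i\in S_l}r_i(U)r_i(U)'\preceq M(U). \tag{16}$$

Points of $U_{k,l+1}\setminus U$ lie in $F(S_l)$, so they satisfy $r_{il}r_{il}'\preceq cM_l$. Also $nc\le n^3\le\Gamma$, because $c<nd$, $d\le n$ and $n\ge2$. Evaluating the fit of $S_l$ on $U_{k,l+1}$ and using (15) and (16), we obtain

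$$M(U_{k,l+1})\preceq M(U)+\Delta'A(U)\Delta+ncM_l\preceq(1+\Gamma)M(U).$$

As $l$ increases, $U_{kl}$ changes at most $n$ times. Thus

$$M_k\preceq M(U_{kN})\preceq(1+\Gamma)^nM_k.$$

So $\log T_k$ lies in an interval that depends only on $U_{kN}$ and has length at most

$$n\log(1+\Gamma)+\bar c\log n\le3n^2\log n.$$

The nonempty sets $U_{kN}$ decrease with $k$, so there are at most $n$ such intervals. By (14),

$$N+1\le n\left(1+\frac{3n^2\log n}{\bar\kappa}\right)\le n+\frac{12n^5\log n}{\bar c-1}.\qquad∎$$

## References

ARTHUR, D., and VASSILVITSKII, S. (2006), "How Slow is the k-Means Method?", *Proceedings of the 22nd Symposium on Computational Geometry*, 144-153.

ARTHUR, D., and VASSILVITSKII, S. (2009), "Worst-Case and Smoothed Analysis of the ICP Algorithm, with an Application to the k-Means Method", *SIAM Journal on Computing, 39*, 766-782.

BUCK, R. C. (1943), "Partition of Space", *American Mathematical Monthly, 50*, 541-544.

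DIAKONIKOLAS, I., TZAMOS, C., and KANE, D. M. (2022), "A Strongly Polynomial Algorithm for Approximate Forster Transforms and its Application to Halfspace Learning", arXiv:2212.03008.

GOLES, E., and OLIVOS, J. (1981), "The Convergence of Symmetric Threshold Automata", *Information and Control, 51*, 98-104.

HENNIG, C. (2002), "Fixed Point Clusters for Linear Regression: Computation and Comparison", *Journal of Classification, 19*, 249-276.

HENNIG, C. (2003), "Clusters, Outliers, and Regression: Fixed Point Clusters", *Journal of Multivariate Analysis, 86*, 183-212.

HENNIG, C. (2005), "Fuzzy and Crisp Mahalanobis Fixed Point Clusters", in *Data Analysis and Decision Support*, Berlin: Springer-Verlag, 47-56.

HENNIG, C. (2026), *fpc: Flexible Procedures for Clustering*, R package, version 2.2-15.

HENNIG, C., and CHRISTLIEB, N. (2002), "Validating Visual Clusters in Large Datasets: Fixed Point Clusters of Spectral Features", *Computational Statistics and Data Analysis, 40*, 723-739.

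INABA, M., KATOH, N., and IMAI, H. (1994), "Applications of Weighted Voronoi Diagrams and Randomization to Variance-Based k-Clustering", *Proceedings of the 10th Symposium on Computational Geometry*, 332-339.

JOHANSEN, S., and NIELSEN, B. (2013), "Outlier Detection in Regression Using an Iterated One-Step Approximation to the Huber-Skip Estimator", *Econometrics, 1*, 53-70.

PHILLIPS, J. M., LIU, R., and TOMASI, C. (2006), "Outlier Robust ICP for Minimizing Fractional RMSD", Technical Report CS-2006-05, Duke University, arXiv:cs/0606098.

RADZIK, T. (1992), "Newton's Method for Fractional Combinatorial Optimization", *Proceedings of the 33rd Symposium on Foundations of Computer Science*, 659-669.

ROUSSEEUW, P. J., and VAN DRIESSEN, K. (2006), "Computing LTS Regression for Large Data Sets", *Data Mining and Knowledge Discovery, 12*, 29-45.

SHEN, Y., and SANGHAVI, S. (2019), "Iterative Least Trimmed Squares for Mixed Linear Regression", arXiv:1902.03653.

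VATTANI, A. (2011), "k-Means Requires Exponentially Many Iterations Even in the Plane", *Discrete and Computational Geometry, 45*, 596-616.
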